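# Signed Souping: The Exact Cost of Inference-Time Preference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy souping serves a new user by combining $K$ pre-trained language models at inference time. We determine exactly what any such procedure can guarantee from the joint distribution of the rewards. Among all algorithms that query the models' logits at arbitrary prefixes, the minimax number of rollouts needed to sample the user's RLHF policy to a given accuracy equals the value of an explicit linear program. An optimal algorithm mixes the models in probability space with *signed* weights and then applies rejection sampling. Without logit access, the answer is the same program with nonnegative weights. We also show that $K$ policies and $N$ rollouts can guarantee at most $\log(KN)$ nats of personalization. Finally, we derive a sharp scaling law. For many attributes $d$ and users at KL divergence $\kappa$ from the reference, one-pass alignment needs $d^{(1+o(1))\kappa}$ specialists. Below this threshold we find the optimal trade-off between library size, compute and RLHF performance.

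## 1 Introduction

Fine-tuning a large language model (LLM) for each user is expensive. A common alternative is to train a library of specialists once and combine them at inference time. Chow et al. (2026) propose *spectral souping*, which mixes the specialists' logits. They bound its sub-optimality, note that the bound is not tight, observe a drop in performance below a certain library size, and suggest studying nonlinear soups. These points share one question: given a library and a new user, what is the best that **any** inference-time procedure can guarantee?

Candidate procedures include logit arithmetic, state-dependent routing, best-of-$N$, particle filters and tree search. We show that one simple procedure is minimax optimal among all of them, with no loss in the constant. It covers the target policy by a linear combination of the library's *probabilities*, allowing negative coefficients. The least total weight of such a cover is the optimal number of rollouts. This holds for every library, target and accuracy, with no assumption on the reference model's features.

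The formula turns library design into an approximation problem. We use it to find the minimax sub-optimality of one-pass decoding, to bound how much any library can personalize, and to identify asymptotically optimal libraries for high-dimensional preferences.

Section 2 defines the query model. Section 3 gives the exact cost and its consequences, and Section 4 gives the optimal algorithm. Section 5 states the scaling law. Section 6 reviews related work and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

We write $\nu(f)$ for the integral of $f$ against $\nu$, and $z_\pm=\max\{\pm z,0\}$.

### 2.1 The Language MDP and RLHF

Fix a prompt and a finite vocabulary $\mathcal A$ with at least two tokens. A policy $\pi$ is a distribution on responses $y\in\mathcal A^T$. For a prefix $s$, let $\pi(s)$ be the probability that the response starts with $s$. Then $\pi(a|s)=\pi(sa)/\pi(s)$, taken to be uniform if $\pi(s)=0$. The reference policy $\pi_{\rm ref}$ has full support.

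For a total reward $r(y)$, the RLHF objective is $J(\nu)=\nu(r)-\beta\,\mathrm{KL}(\nu\|\pi_{\rm ref})$. It is maximized by the *tailored policy* $\pi^*\propto\pi_{\rm ref}\,e^{r/\beta}$. The *gap* of a policy $\nu$ is
$$J(\pi^*)-J(\nu)=\beta\,\mathrm{KL}(\nu\|\pi^*).$$

### 2.2 Inference-Time Alignment as a Query Problem

**Profiles.** Each response has a *type* in a finite set $\mathcal X$, such as its vector of attribute scores. A *profile* consists of a distribution $\mu$ on $\mathcal X$ and probability densities $f_1\equiv1,f_2,\dots,f_K$ and $g$ with respect to $\mu$. The $f_k$ form the *library*, and $\mathcal F$ is their linear span. In RLHF, $f_k\propto e^{r_k/\beta}$ and $g\propto e^{r/\beta}$.

**Realizations.** A *realization* of the profile is a length $T$, a reference policy, and a type map $\xi:\mathcal A^T\to\mathcal X$ that sends $\pi_{\rm ref}$ to $\mu$. Its library policies and target are
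$$\pi_k(y)=\pi_{\rm ref}(y)f_k(\xi(y)),\qquad \pi^*(y)=\pi_{\rm ref}(y)g(\xi(y)).$$
Every collection of policies arises in this way, with vectors of likelihood ratios as types. The profile says how the rewards are jointly distributed. The realization says how they are laid out in tokens.

**Decoders.** A *decoder* is a randomized adaptive algorithm that knows the profile and $T$. It may query any prefix $s$ and receive the exact distributions $\pi_1(\cdot|s),\dots,\pi_K(\cdot|s)$. It may query any complete response and receive its type, and hence its rewards. It then returns a response.

The decoder *processes* every nonempty prefix of every string that it queries or returns. Its *cost* is the expected number of distinct prefixes processed, divided by $T$, in the worst case over realizations. One pass of token-by-token decoding costs $1$. Best-of-$N$ and an $N$-particle filter cost at most $N$. All $K$ policies are evaluated for the price of one, as when they are heads on a shared trunk.

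A *router* is a weaker algorithm that has no logits. It draws complete responses from adaptively chosen library policies, sees their types, and returns one of them. Its cost is the expected number of draws.

## 3 A Linear Program for the Cost of Souping

For $\lambda\in\mathbb R^K$ with $M=\sum_k\lambda_k>0$, let $\pi_\lambda=\sum_k\lambda_k\pi_k$. This signed measure can be negative on some responses. The *signed soup* is the policy
$$q_\lambda(a|s)=\frac{\pi_\lambda(sa)_+}{\sum_{a'}\pi_\lambda(sa')_+}.\tag{1}$$
It is sampled in one pass by tracking the $K$ prefix probabilities. Clipping at every token causes no error that grows with $T$.

**Lemma 1.** *For every policy $\pi^*$,*
$$\sum_y\big(\pi^*(y)-Mq_\lambda(y)\big)_+\le\sum_y\big(\pi^*(y)-\pi_\lambda(y)\big)_+ .$$
*If $\pi_\lambda\ge0$, then $Mq_\lambda=\pi_\lambda$.*

Call a distribution $\mu'$ on $\mathcal X$ *balanced* if $\mu'(f_k)=1$ for all $k$. The next lemma shows that a mixture of balanced distributions can be hidden from the whole library.

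**Lemma 2.** *Let $\mu=\sum_{j=1}^J\delta_j\mu_j$ be a mixture of balanced distributions, and let $N\ge1$ and $\eta>0$. There is a random realization, with responses coloured by $\{0,\dots,J\}$, that does not depend on $g$ and has the following properties.*

*(a) For $j\ge1$, the reference probability of colour $j$ and type $x$ is $\delta_j'\mu_j(x)$, where $\delta_j'\in[\delta_j-\eta,\delta_j]$ is deterministic.*

*(b) Every decoder of cost at most $N$ returns colour $j$ with probability at most $N\delta_j+\eta$, where $\delta_0=0$.*

The two lemmas meet through linear programming duality. Define the *signed coverage*
$$\Lambda_\varepsilon=\min\Big\{\sum_k\lambda_k\ :\ \lambda\in\mathbb R^K,\ \ \sum_k\lambda_k\ge1,\ \ \mu\Big(\big(g-\textstyle\sum_k\lambda_kf_k\big)_+\Big)\le\varepsilon\Big\}.\tag{2}$$
Let $\Lambda_\varepsilon^+$ be the same minimum over $\lambda\ge0$.

**Theorem 1 (Exact Cost of Souping).** *Fix any profile and any $\varepsilon\in[0,1)$. Call an algorithm $\varepsilon$-accurate if, on every realization, its output is within total variation distance $\varepsilon$ of $\pi^*$.*

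**1. With logits:** *The least cost of an $\varepsilon$-accurate decoder is exactly $\Lambda_\varepsilon$. The algorithm of Section 4 attains it.*

**2. Without logits:** *The least cost of an $\varepsilon$-accurate router is exactly $\Lambda_\varepsilon^+$.*

In the minimax sense, then, the entire value of logit access is the ability to use negative weights. Nonlinear merging, lookahead and backtracking add nothing further.

The distribution $\mu$ changes with the prompt and may be unknown. This case also has an exact answer. Let $F_k=e^{r_k/\beta}$ and $F^*=e^{r/\beta}$ be functions on $\mathcal X$, with $F_1\equiv1$. Define
$$\rho=\min\{t:\ F^*\le p\le tF^*\text{ for some }p\in\mathrm{span}(F_1,\dots,F_K)\}.\tag{3}$$
We also need the ratio of Specht (1960), with $S(1)=1$:
$$S(\rho)=\max_{0\le\delta\le1}\frac{1-\delta+\delta\rho}{\rho^{\delta}}=\frac{\rho-1}{e\log\rho}\,\rho^{1/(\rho-1)} .$$

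**Theorem 2 (Exact Sub-optimality).** *Suppose the decoder knows the rewards on $\mathcal X$ and the specialists' optimal values $\beta\log\mu(F_k)$, but not $\mu$. Take the worst case over $\mu$ and its realizations.*

**1. Exact sampling:** *The least cost of sampling $\pi^*$ exactly is $\rho$.*

**2. One pass:** *The least gap achievable at cost $1$ is $\beta\log S(\rho)$.*

**3. One specialist per attribute:** *Let $\{0,R\}^d\subseteq\mathcal X\subseteq[0,R]^d$. Let the specialists have rewards $x_1,\dots,x_d$, and let $r=\langle w,x\rangle$ with $w$ in the simplex. Then $\rho\le S(e^{R/\beta})$. For uniform $w$, $\rho\to S(e^{R/\beta})$ as $d\to\infty$.*

Part 2 is a tight sub-optimality bound, and it vanishes exactly when $F^*$ lies in the span of the $F_k$. In part 3, the reference alone gives $\rho=e^{R/\beta}$. For large $R/\beta$, the $d$ specialists improve on this by a factor of only about $eR/\beta$ in the worst case.

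The hard realizations in Theorems 1 and 2 depend on the user. The next result uses one construction for all users.

**Theorem 3 (Personalization Capacity).** *Fix $\mu$, any library of size $K$, $N\ge1$ and $\eta>0$. There are a distribution $\omega$ on $\mathcal X$ and a random realization such that the output type $X$ of every decoder of cost at most $N$ has law at most $e^{\eta}KN\omega$.*

*Consequently, let $W$ be a random user, independent of the realization, and serve each user by a decoder of cost at most $N$. Then*
$$I(W;X)\le\log(KN)+\eta .$$
*If each $r_W(x)$ is $\sigma$-sub-Gaussian about its mean $\bar r(x)$, then on some realization the users' average RLHF objective is at most*
$$\beta\log\mu(e^{\bar r/\beta})+\sigma\sqrt{2(\log(KN)+\eta)}.$$

The first term is the value of the best policy that ignores the user. The information bound is tight for integer $N$. To see this, take uniform types in a $K\times N$ table, with each user demanding one cell. The reference and $K-1$ row specialists span all row indicators, so $\Lambda_0\le N$.

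As an example, take independent uniform $x,v\in\{\pm1\}^d$, rewards $r_v(x)=\langle v,x\rangle/d$, and $\beta\le1/(2d)$. Tailored RLHF has value above $1/2$. Guaranteeing a constant fraction of this value requires $KN=e^{\Omega(d)}$. Yet if the response is simply $x$, written one coordinate at a time, logit souping with $d$ specialists is exact. Successful souping therefore depends on how the reference arranges its tokens, and linear reward structure alone cannot explain it.

**Remark 1 (Spectral Representations).** Chow et al. assume that rewards are linear in the reference features and that the model is $L$-step decodable. These assumptions do not exclude our hard realizations: take $L=T$, and use the reference logits and terminal attribute scores as features.

Their Lemma 1 concludes that every optimal Q-function is then linear in the features. We do not use it, and it fails as stated. Take a uniform binary reference in which the last token after a prefix $s$ pays $0$ or $wc_s$, with distinct $c_s>0$. One feature represents all these rewards. The Q-values leading to the prefixes $s$ are $\beta\log((1+e^{wc_s/\beta})/2)$. Their Taylor series in $w$ have distinct radii of convergence, so they are linearly independent. The required feature dimension thus grows with the number of prefixes.

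## 4 The Signed Souping Algorithm

The offline phase trains the library. In the online phase we take the user's reward as given; it may come from a Bradley–Terry fit, as in Chow et al. We solve (2), and set $M=\sum_k\lambda_k$ and $c=\varepsilon/(M-1+\varepsilon)$, with $c=0$ if $\varepsilon=0$. We then repeat the following steps.

1. Draw $y$ from the signed soup (1), recording $q_\lambda(y)$ and $\pi_{\rm ref}(y)$.
2. Query its type and compute $A(y)=\min\{1,\ \pi_{\rm ref}(y)g(\xi(y))/(Mq_\lambda(y))\}$.
3. Return $y$ with probability $A(y)+c\,(1-A(y))$.

When $\Lambda_\varepsilon=1$, the first draw is always returned and no reward query is needed. In the setting of Theorem 2, we instead take $p=\sum_kc_kF_k$ from (3) and use $\lambda_k=c_k\mu(F_k)$. The coefficients $c_k$ do not depend on the prompt.

Large savings over routing require cancellation, because $\Lambda^+_\varepsilon\le\|\lambda\|_1$ for every feasible $\lambda$. The algorithm therefore needs accurate specialists. An $\ell_1$ error of $\eta$ in each one raises the uncovered mass in Lemma 1 by at most $\eta\|\lambda\|_1$.

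## 5 Scaling Laws

We now optimize the library itself. Let $\mu$ be uniform on $\mathcal X=\{\pm1\}^d$, so that responses have $d$ binary attributes. A user $v\in\{\pm1\}^d$ likes or dislikes each attribute, and has reward
$$r_v(x)=\beta\tau\,t_v(x),\qquad t_v(x)=\langle v,x\rangle/\sqrt d,\qquad \tau=\sqrt{2\kappa}.$$
As $d\to\infty$, each tailored policy has KL divergence $\kappa$ from the reference and value $\beta\kappa$. The reference has value $0$.

Let $\mathrm{Cost}_\varepsilon(d,K)$ be the infimum, over **all** libraries of size $K$, of the worst user's $\Lambda_\varepsilon$. Define $\mathrm{Cost}^+_\varepsilon(d,K)$ in the same way from $\Lambda^+_\varepsilon$. Let $\mathrm{Gap}(d,K,N)$ be the infimum, over libraries and decoders of cost at most $N$, of the worst gap over users and realizations. The specialists may have arbitrary nonlinear rewards.

Let $\zeta$ be standard normal and let $G(t)=e^{\tau t-\kappa}$. Taking the infimum over real polynomials $P$, define
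$$L_n(\kappa,\varepsilon)=\inf\{\mathbb EP(\zeta):\ \deg P\le n,\ \ \mathbb EP(\zeta)\ge1,\ \ \mathbb E(G(\zeta)-P(\zeta))_+\le\varepsilon\}.$$
For $u\ge\sqrt\alpha$, define
$$\Psi(\alpha,u)=2\int_{\sqrt\alpha}^u\sqrt{z^2-\alpha}\,dz=u\sqrt{u^2-\alpha}-\alpha\operatorname{arcosh}\frac u{\sqrt\alpha}.$$

**Theorem 4 (Library Size, Compute and Performance).** *Fix $\varepsilon,\gamma\in(0,1)$. In parts 1 and 3, let $K=K(d)$ satisfy $\sum_{j\le n}\binom dj\le K\le d^{\,n+1-\gamma}$.*

**1. Optimal libraries:** *For fixed $\kappa$ and $n$, $\mathrm{Cost}_\varepsilon(d,K)\to L_n(\kappa,\varepsilon)$ as $d\to\infty$. The limit is attained by one linear-reward specialist for each set of at most $n$ attributes.*

**2. Sharp threshold:** *Let $\kappa\to\infty$ with $n/\kappa\to\alpha$. If $\alpha>1$, then eventually $L_n=1$. If $0<\alpha<1$, then*
$$\log L_n=\kappa\,\Psi(\alpha,1)+o(\kappa).$$

**3. Performance:** *Let $\kappa\to\infty$ with $n/\kappa\to\alpha\in(0,1)$, $N\ge1$ and $(\log N)/\kappa\to b<\Psi(\alpha,1)$. Let $u\in[\sqrt\alpha,1)$ solve $\Psi(\alpha,u)=b$. Then the lower and upper limits of $\mathrm{Gap}(d,K,N)$ as $d\to\infty$ both equal*
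$$\beta\kappa\big((1-u)^2+o(1)\big).$$

**4. Routing:** *For fixed $\kappa$ and $\log K=o(\sqrt d)$, $\mathrm{Cost}^+_\varepsilon(d,K)\to L_0(\kappa,\varepsilon)$, the cost of using the reference alone.*

Throughout, $d\to\infty$ is taken first. The optimal cost is a staircase in $\log K/\log d$, with steps only at integers. For example, one specialist per attribute is as good as any library of size $d^{1.99}$.

The critical exponent of $d$ is asymptotically the user's KL divergence in nats. Above it, one pass suffices. Below it, every decoder needs compute exponential in $\kappa$. With about $d^{\alpha\kappa}$ specialists, the best one-pass decoder recovers the fraction $2\sqrt\alpha-\alpha$ of the tailored value. Negative weights are essential here, since a router gains nothing even from $\exp(o(\sqrt d))$ specialists.

## 6 Related Work

**Policy Composition.** Specialists have been merged in parameter space (Jang et al., 2023) and in logit space (Shi et al., 2024; Chow et al., 2026; Hamidieh et al., 2026). For linear rewards, the tailored policy is a sequence-level product of experts, which token-level mixing only approximates. Hunt et al. (2019) identify the missing correction term. Linearity of exponentiated values underlies the composition rules of Todorov (2009) and van Niekerk et al. (2018), and it also underlies our proposal (1). Kim et al. (2026) bound the size of a portfolio from which one policy is selected, and Xiong et al. (2026) prove limits on token-level routing. These works study particular rules or classes of rules. We determine the optimum over all query algorithms.

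**Rejection Sampling and Signed Mixtures.** The closest results to Theorem 1 are those of Block and Polyanskiy (2023), who characterize approximate sampling from draws of one distribution, and Huang et al. (2025), who analyze inference-time alignment through coverage. Part 2 of Theorem 1 extends the Block–Polyanskiy argument to several sources. Part 1 treats several models with prefix access, where the answer changes. Robert and Stoehr (2024) study the simulation of signed mixtures. The clipping device in Lemma 1 comes from Bremner et al. (2017), who used it to simulate noisy quantum circuits.

**Moment Matching and Polynomial Methods.** Theorem 1 is a sampling analogue of Smolyak's theorem that linear algorithms recover linear functionals optimally (see Bakhvalov, 1971). Hiding a direction by matching moments is familiar from statistical query lower bounds (Diakonikolas et al., 2017). Passing from rank to polynomial degree is the theme of the pattern matrix method (Sherstov, 2011). Our reduction must handle one-sided $L^1$ approximation with unbounded coefficients, and must keep the exact exponent. Part 4 of Theorem 4 uses a rectangle estimate of the kind studied for gap-Hamming (Chakrabarti and Regev, 2012).

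## 7 Conclusion

The minimax cost of combining language models at inference time is their signed coverage of the target. This identifies an optimal soup, gives tight sub-optimality bounds, and yields a sharp law for the number of specialists.

The results are worst-case over realizations, with the library's rewards fixed first, so a particular LLM may be much easier. Two problems remain open. One is to find testable properties of a realization under which logit souping beats these bounds. The other is to determine the optimal library size for one fixed realization and a random user, where the lower bound of Theorem 3 applies but that of Theorem 4 need not.

## A Derivations for Section 3

### A.1 Proof of Lemma 1

If $\pi_\lambda(s)>0$, the denominator in (1) is at least $\sum_a\pi_\lambda(sa)=\pi_\lambda(s)$. The empty prefix has weight $M>0$. Hence the soup visits only prefixes of positive weight, and at these $q_\lambda(a|s)\le\pi_\lambda(sa)_+/\pi_\lambda(s)$. Telescoping gives $Mq_\lambda\le(\pi_\lambda)_+$ on responses.

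Both $Mq_\lambda$ and $\pi_\lambda$ have total mass $M$. So the nonnegative function $(\pi_\lambda)_+-Mq_\lambda$ has the same total mass as $(\pi_\lambda)_-$. This proves the second claim, and it gives
$$\sum_y(\pi^*-Mq_\lambda)_+\le\sum_y\big(\pi^*-(\pi_\lambda)_+\big)_++\sum_y(\pi_\lambda)_-=\sum_y(\pi^*-\pi_\lambda)_+.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

A response consists of a *header* of $m$ tokens, then $m^2$ filler tokens, then a suffix of fixed length $m'\ge1$ with $|\mathcal A|^{m'}\ge|\mathcal X|$. There are $H=|\mathcal A|^m$ headers. Give colour $j$ to $H_j=\lfloor\delta_jH\rfloor$ of them, and colour $0$ to the remaining $H_0<J$. Arrange the colours uniformly at random. If $H_0>0$, put $\mu_0=\sum_j(\delta_jH-H_j)\mu_j/H_0$, which is balanced.

The reference draws the header and filler uniformly. For each colour $j$, fix a surjection from suffixes onto the support of $\mu_j$; this defines the type. After a header of colour $j$, the reference splits the mass $\mu_j(x)$ equally among the suffixes of type $x$. A response takes the colour of its header. Every arrangement realizes $\mu$ exactly, and (a) holds with $\delta'_j=H_j/H$ for large $m$.

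Since each $\mu_j$ is balanced, $\pi_k(s)=|\mathcal A|^{-|s|}$ for all $k$ whenever $|s|\le m+m^2$. So queries shorter than $m+m^2$ return uniform distributions. Say that a header is *opened* when the decoder first queries or returns an extension of it of length at least $m+m^2$. All answers are determined by the colours of the opened headers.

Each opened header accounts for at least $m^2$ processed prefixes of its own. The number $O$ of opened headers therefore satisfies $\mathbb EO\le N':=NT/m^2$. Given the past, the $i$-th opened header has colour $j$ with probability at most $H_j/(H-i+1)$. Summing over $i\le\sqrt H$ and applying Markov's inequality to the event $O>\sqrt H$,
$$\Pr(\text{output has colour }j)\le\frac{N'H_j}{H-\sqrt H}+\frac{N'}{\sqrt H}.$$
The right side tends to $N\delta_j$ as $m\to\infty$. $\blacksquare$

### A.3 Proof of Theorem 1

**Upper bound.** Let $\lambda$ be optimal in (2), and put $\varepsilon'=\sum_y(\pi^*-Mq_\lambda)_+$. Lemma 1 gives $\varepsilon'\le\varepsilon$. One round of the algorithm returns $y$ with probability
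$$\frac1M\Big(\min\{\pi^*,Mq_\lambda\}+c\,(Mq_\lambda-\pi^*)_+\Big)(y).$$
The bracket has total mass $Z=1-\varepsilon'+c(M-1+\varepsilon')$. Since $c\le1$, this is nonincreasing in $\varepsilon'$, and it equals $1$ at $\varepsilon'=\varepsilon$. So $Z\ge1$, and the expected number of rounds is $M/Z\le M$. The output law $\nu$ is the bracket divided by $Z$. Hence
$$\mathrm{TV}(\nu,\pi^*)=\sum_y(\nu-\pi^*)_+\le c(M-1+\varepsilon')\le\varepsilon.$$

**Duality.** Let $\Phi_\varepsilon$ be the value of (2) without the constraint $\sum_k\lambda_k\ge1$. Raising $\lambda_1$ preserves feasibility, so $\Lambda_\varepsilon=\max\{1,\Phi_\varepsilon\}$. With slack variables $z\ge0$, the constraints read $z+\sum_k\lambda_kf_k\ge g$ and $\mu(z)\le\varepsilon$. This program is feasible and bounded below by $1-\varepsilon$. Its dual is
$$\Phi_\varepsilon=\max\{\mu_1(g)-t\varepsilon:\ 0\le\mu_1\le t\mu,\ \ \mu_1(f_k)=1\text{ for all }k\}.$$
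Since $f_1\equiv1$, the measure $\mu_1$ is a balanced distribution and $t\ge1$. Putting $\delta=1/t$ at an optimum gives
$$\delta\mu_1\le\mu,\qquad\delta\mu_1(g)=\varepsilon+\delta\Phi_\varepsilon.\tag{4}$$
If $\delta<1$, then $\mu_2=(\mu-\delta\mu_1)/(1-\delta)$ is also a balanced distribution.

**Lower bound.** Every decoder has cost at least $1$, so assume $\Phi_\varepsilon>1$. Then $\delta<1$, because $\delta=1$ would give $\Phi_\varepsilon=1-\varepsilon$. Take an $\varepsilon$-accurate decoder of cost $N$, and apply Lemma 2 to $\mu=\delta\mu_1+(1-\delta)\mu_2$. The target gives colour $1$ probability at least $(\delta-\eta)\mu_1(g)$. Therefore
$$(\delta-\eta)\mu_1(g)-\varepsilon\le N\delta+\eta .$$
Letting $\eta\to0$ and using (4) gives $N\ge\Phi_\varepsilon$.

**Routers.** Fix a realization, and let $n_k$ be the expected number of draws from $\pi_k$. The probability of returning $y$ is at most the expected number of times $y$ is drawn, which is $\sum_kn_k\pi_k(y)$. So for an $\varepsilon$-accurate router, $(n_k)$ is a nonnegative feasible point of (2). Conversely, if $\lambda\ge0$, then $q_\lambda$ is an ordinary mixture and $A(y)$ depends only on the type. The algorithm of Section 4 is then a router. $\blacksquare$

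### A.4 Proof of Theorem 2

**Upper bounds.** Let $p=\sum_kc_kF_k$ attain (3), and put $\lambda_k=c_k\mu(F_k)$. By Lemma 1, $q_\lambda\propto\pi_{\rm ref}\,p$. Accepting with probability $F^*/p\ge1/\rho$ samples $\pi^*$ exactly at cost at most $\rho$.

For one pass, output a draw from $q_\lambda$. Let $U=\log(\rho F^*/p)\in[0,\log\rho]$, and write its mean under $q_\lambda$ as $\delta\log\rho$. By convexity of the exponential,
$$\mathrm{KL}(q_\lambda\|\pi^*)=\log q_\lambda(e^U)-q_\lambda(U)\le\log(1-\delta+\delta\rho)-\delta\log\rho\le\log S(\rho).$$

**Lower bounds.** The dual of (3) maximizes $\mu_1(F^*)$ over nonnegative measures with $\mu_2(F^*)=1$ and $\mu_1(F_k)=\mu_2(F_k)$ for all $k$. The two measures have equal mass because $F_1\equiv1$. After normalizing, we obtain distributions with equal $F_k$-moments and $\mu_1(F^*)=\rho\,\mu_2(F^*)$.

For $\delta\in(0,1)$, let $\mu=\delta\mu_1+(1-\delta)\mu_2$. Both components are balanced, so Lemma 2 applies. As $\eta\to0$, the target's probability of colour $1$ tends to
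$$\delta^*=\frac{\delta\rho}{1-\delta+\delta\rho}.$$
Exact sampling at cost $N$ requires $N\delta\ge\delta^*$. Letting $\delta\to0$ gives $N\ge\rho$.

At cost $1$, Lemma 2(b) applied to all three colours shows that colour $1$ is returned with probability in $[\delta-2\eta,\delta+\eta]$. By data processing and convexity, the worst-case KL divergence is therefore at least
$$\mathrm{KL}\big(\mathrm{Ber}(\delta)\,\|\,\mathrm{Ber}(\delta^*)\big)=\log(1-\delta+\delta\rho)-\delta\log\rho.$$
Taking the supremum over $\delta$ proves part 2.

**Part 3.** Put $\Gamma=e^{R/\beta}$ and $\delta=\langle w,x\rangle/R$. Convexity gives
$$F^*(x)=\Gamma^\delta\le\sum_iw_ie^{x_i/\beta}\le1-\delta+\delta\Gamma,$$
so $\rho\le S(\Gamma)$.

Now let $w$ be uniform and $\delta=j/d$. Let $\mu_1$ put mass $\delta$ on $(R,\dots,R)$ and the rest on $0$. Let $\mu_2$ be uniform on the points of $\{0,R\}^d$ with $j$ nonzero coordinates. These have the same marginals, so for $p$ attaining (3),
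$$1-\delta+\delta\Gamma=\mu_1(F^*)\le\mu_1(p)=\mu_2(p)\le\rho\,\mu_2(F^*)=\rho\,\Gamma^\delta.$$
Maximize over $j$ and let $d\to\infty$. $\blacksquare$

### A.5 Proof of Theorem 3

Discard the types with $\mu(x)=0$. The balanced distributions form a polytope defined by nonnegativity and $K$ linear equations, so each vertex has at most $K$ atoms. Write $\mu=\sum_{j=1}^J\delta_j\mu_j$ as a mixture of vertices, with supports $X_j$. Put $\omega=\sum_j\delta_j\mathrm{Unif}(X_j)$, which has full support. Lemma 2 with error $\eta'$ gives
$$\Pr(X=x)\le N\sum_{j:\,x\in X_j}\delta_j+(J+1)\eta'\le KN\omega(x)+(J+1)\eta'.$$
For small $\eta'$, this is at most $e^\eta KN\omega(x)$ for every $x$. Hence
$$I(W;X)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X|W)\,\|\,\omega\big)\le\log(KN)+\eta.$$

Lemma 1 of Xu and Raginsky (2017) states that if a function of $(W,X)$ is $\sigma$-sub-Gaussian under the product of the marginals, then its means under the joint law and the product law differ by at most $\sigma\sqrt{2I(W;X)}$. Apply it to $r_W(X)-\bar r(X)$. Let $\bar\nu$ be the law of $X$. By data processing and convexity, the average KL penalty is at least $\beta\,\mathrm{KL}(\bar\nu\|\mu)$. So the objective, averaged over users and realizations, is at most
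$$\bar\nu(\bar r)-\beta\,\mathrm{KL}(\bar\nu\|\mu)+\sigma\sqrt{2I(W;X)}.$$
The first two terms total at most $\beta\log\mu(e^{\bar r/\beta})$, and some realization does no better than the average. $\blacksquare$

## B Derivations for Section 5

Norms on the cube refer to the uniform measure. For uniform $z\in\{\pm1\}^d$, let $\zeta_d=\sum_iz_i/\sqrt d$. This variable is $1$-sub-Gaussian and converges in law to $\zeta$. Hence $\mathbb Ef(\zeta_d)\to\mathbb Ef(\zeta)$ for every almost everywhere continuous $f$ of at most exponential growth. We call this fact the CLT. For functions on $\mathbb R$, we abbreviate $\mathbb Ef(\zeta)$ to $\mathbb Ef$.

Let $\chi_B(z)=\prod_{i\in B}z_i$, and let $\Pi_j$ project onto the span of the $\chi_B$ with $|B|=j$. The functions $e_j=\binom dj^{-1/2}\sum_{|B|=j}\chi_B$ form an orthonormal basis of the symmetric functions, and $e_j$ is a polynomial of degree $j$ in $\zeta_d$.

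Hypercontractivity (O'Donnell, 2014, Chapter 9) gives $\|\Pi_jf\|_2\le(q-1)^{-j/2}\|f\|_q$ for $1<q\le2$. Taking $q=1+1/\ell$ with $\ell\ge1$ yields
$$\|f\|_1\le1,\quad\|f\|_\infty\le e^\ell\quad\Longrightarrow\quad\|\Pi_jf\|_2\le e\,\ell^{j/2}.\tag{5}$$

### B.1 From Arbitrary Libraries to Polynomials

**Lemma 3.** *Let $\tilde G\ge0$ be almost everywhere continuous and of at most exponential growth, with $\mathbb E\tilde G=1$. Let $g_v\propto\tilde G(t_v)$ be the corresponding densities on the cube. Fix $M>0$, $\varepsilon,\gamma\in(0,1)$ and $n\ge0$. Suppose that for infinitely many $d$ there is a space $\mathcal F$ of dimension $K\le d^{\,n+1-\gamma}$ in which every $v$ has a function $p_v$ with*
$$\mu(p_v)\le M,\qquad\mu((g_v-p_v)_+)\le\varepsilon.$$
*Then some polynomial $P$ of degree at most $n$ has $\mathbb EP\le M$ and $\mathbb E(\tilde G-P)_+\le\varepsilon$.*

*Proof.* Since $(p_v)_-\le(g_v-p_v)_+$, we have $\|p_v\|_1\le C:=M+2$. We will use that a positive, mean-preserving linear operator $U$ satisfies $\mu((Uf)_+)\le\mu(f_+)$.

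**Step 1: remove spikes.** By Auerbach's lemma, $\mathcal F$ has a basis $b_1,\dots,b_K$ with $\|b_i\|_1=1$ in which every $p\in\mathcal F$ has coefficients of size at most $\|p\|_1$. The set $D=\{\sum_i|b_i|>dK\}$ has measure at most $1/d$. Define
$$Uf=f\,1_{D^c}+\mu(f1_D),\qquad\tilde p_v=Up_v.$$
The operator $U$ is positive and mean-preserving. Also $\|\tilde p_v\|_1\le C$, $\|\tilde p_v\|_\infty\le2Cd^{\,n+2}$, and $\|Ug_v-g_v\|_1\le2\|g_v\|_2/\sqrt d=o(1)$. So, uniformly in $v$,
$$\mu(\tilde p_v)\le M,\qquad\mu((g_v-\tilde p_v)_+)\le\varepsilon+o(1).$$

**Step 2: symmetrize.** Let $\bar p(z)$ be the average of $\tilde p_v(v\odot z)$ over uniform $v$ and over permutations of the coordinates of $z$, where $\odot$ is the coordinatewise product. Since $g_v(v\odot z)=g_{\mathbf1}(z)$ is symmetric, convexity gives
$$\mu(\bar p)\le M,\qquad\mu((g_{\mathbf1}-\bar p)_+)\le\varepsilon+o(1).$$
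The $\chi_B$-coefficient of $z\mapsto\tilde p_v(v\odot z)$ is $\chi_B(v)$ times that of $\tilde p_v$. Therefore $\bar p=\sum_jc_je_j$ with
$$c_j=\binom dj^{-1/2}\,\mathbb E_v\big[(\Pi_j\tilde p_v)(v)\big].$$

**Step 3: use the dimension.** All the functions $\Pi_j\tilde p_v$ lie in $\Pi_jU\mathcal F$, which has dimension at most $K$. If $(o_i)$ is an orthonormal basis of this space, every member $f$ satisfies $|f(v)|\le\|f\|_2(\sum_io_i(v)^2)^{1/2}$. Averaging over $v$ gives
$$c_j^2\le K\binom dj^{-1}\max_v\|\Pi_j\tilde p_v\|_2^2.$$
We apply this in three ranges.

- For $n<j\le3n+6$, inequality (5) gives $c_j^2=O(d^{-\gamma}(\log d)^{3n+6})$.
- For $3n+6<j\le d/2$, the bound on $\|\tilde p_v\|_\infty$ gives $c_j^2=O(d^{\,3n+5}/d^{\,3n+7})=O(d^{-2})$.
- For $j>d/2$, the same bound gives $c_j^2=O(d^{\,3n+5})$.

To suppress the last range, apply the noise operator $T_\vartheta$ with $\vartheta=1-d^{-1/2}$. It is positive and mean-preserving, and it multiplies $c_j$ by $\vartheta^j$. For $j>d/2$ we have $\vartheta^{2j}\le e^{-\sqrt d}$. Hence $T_\vartheta\bar p$ is within $o(1)$ in $L^2$ of its part of degree at most $n$. Write that part as $P_d(\zeta_d)$, with $\deg P_d\le n$.

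The values of $\zeta_d$ at a point and at its noisy copy converge jointly in law to $(\zeta,\zeta)$. By uniform integrability, $\|T_\vartheta g_{\mathbf1}-g_{\mathbf1}\|_1\to0$. We conclude that
$$\mathbb EP_d(\zeta_d)\le M,\qquad\mathbb E\big(\tilde G(\zeta_d)-P_d(\zeta_d)\big)_+\le\varepsilon+o(1).$$

**Step 4: pass to the limit.** These inequalities bound $\mathbb E|P_d(\zeta_d)|$. The coefficients of $P_d$ are then bounded, since otherwise rescaling and the CLT would give a nonzero polynomial with $\mathbb E|P|=0$. Any subsequential limit of the $P_d$ has the required properties. $\blacksquare$

### B.2 Hermite Estimates

Let $\varphi$ be the standard normal density, and let $h_j$ be the orthonormal polynomials for $\varphi$. Let $\psi_j(t)=(2^jj!\sqrt\pi)^{-1/2}H_j(t)e^{-t^2/2}$ be the Hermite functions, which are orthonormal in $L^2(dt)$. We use the identities
$$h_j(t)^2\varphi(t)=\psi_j(t/\sqrt2)^2/\sqrt2,\qquad th_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1},$$
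$$\sqrt2\,t\,\psi_j=\sqrt{j+1}\,\psi_{j+1}+\sqrt j\,\psi_{j-1},$$
and the bound $|\psi_j|\le\pi^{-1/4}$ (Indritz, 1961). The Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) gives, uniformly for $\theta$ in compact subsets of $(0,\infty)$,
$$\log\psi_m\big(\sqrt{2m+1}\cosh\theta\big)=-m(\sinh\theta\cosh\theta-\theta)+O(\log m).\tag{6}$$

**Lemma 4.** *Let $\kappa\to\infty$ with $n/\kappa\to\alpha\in(0,1)$. Fix $\sqrt\alpha<u_1<u_2$, and let $I=[u_1\tau,u_2\tau]$.*

*(a) Every polynomial $P$ of degree at most $n$ satisfies $\mathbb E[|P|1_I]\le e^{-\kappa\Psi(\alpha,u_1)+o(\kappa)}\,\mathbb E|P|$, uniformly in $P$.*

*(b) Some polynomial $P_0\ge0$ of degree at most $n$ has $\mathbb EP_0=1$ and $P_0\varphi\ge e^{-\kappa\Psi(\alpha,u_2)-o(\kappa)}$ on $I$.*

*Proof.* Let $m=\lfloor n/2\rfloor$. By (6), both $\psi_n(z\tau)$ and $\psi_m(z\tau/\sqrt2)^2$ equal $e^{-\kappa\Psi(\alpha,z)+o(\kappa)}$, uniformly for $z\in[u_1,u_2]$. This proves (b) with $P_0=h_m^2$.

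For (a), expand $P\varphi=\sum_{j\le n}c_j\psi_j$. Then $|c_j|=|\int P\varphi\,\psi_j|\le\mathbb E|P|$. For $t\ge\sqrt{2n}$, induction on the recurrence gives $0<\psi_0(t)\le\dots\le\psi_n(t)$. So $|P|\varphi\le(n+1)\,\psi_n\,\mathbb E|P|$ on $I$ for large $\kappa$. Integrate over $I$. $\blacksquare$

### B.3 Proof of Theorem 4

The user's density is $g_v\propto G(t_v)$, and $G(t)\varphi(t)=\varphi(t-\tau)$.

**Part 1.** The lower bound follows from Lemma 3, after adding a constant to $P$ if $\mathbb EP<1$.

For the upper bound, take $f_B=\prod_{i\in B}(1+x_i/2)$ for $|B|\le n$. This is the RLHF specialist for a multiple of the reward $\sum_{i\in B}x_i$. By triangularity, these functions span all multilinear polynomials of degree at most $n$. In particular, they span $P(t_v)$ whenever $\deg P\le n$.

Let $P$ be feasible for $L_n$, and choose $C>1$ with $\mathbb E(G-C)_+<\varepsilon$. For $\theta\in(0,1)$, the polynomial $(1-\theta)P+\theta C$ satisfies both constraints strictly. By the CLT, it gives a feasible point of (2) for all users when $d$ is large. Let $d\to\infty$ and then $\theta\to0$.

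**Part 2.** First let $\alpha<1$. Put $I=[(1-\theta)\tau,(1+\theta)\tau]$ for a small fixed $\theta>0$, so that $\mathbb E[G1_I]\to1$. Since $G\varphi\le1$, Lemma 4(b) gives a feasible multiple of $P_0$ with mean $e^{\kappa\Psi(\alpha,1+\theta)+o(\kappa)}$.

Conversely, a feasible $P$ has $\mathbb E[|P|1_I]\ge1-\varepsilon-o(1)$ and $\mathbb E|P|\le\mathbb EP+2\varepsilon\le3\,\mathbb EP$. Lemma 4(a) gives $\mathbb EP\ge e^{\kappa\Psi(\alpha,1-\theta)-o(\kappa)}$. Let $\theta\to0$.

Now let $\alpha>1$. The generating function of the Hermite polynomials gives
$$e^{-(t-\tau)^2/2}=\pi^{1/4}\sum_{j\ge0}\Big(\frac{e^{-\kappa}\kappa^j}{j!}\Big)^{1/2}\psi_j(t).$$
Cauchy–Schwarz with weight $1+t^2$ gives $\int|\psi_j|\le\sqrt{\pi(j+3/2)}$. Beyond $n$, the Poisson weights are exponentially small in $\kappa$ and decay geometrically. So the terms with $j>n$ have total $L^1$ norm $o(1)$. Truncating gives a polynomial $P$ of degree at most $n$ with $\mathbb E|G-P|=o(1)$. For large $\kappa$, the polynomial $P+1-\mathbb EP$ is feasible and has mean $1$.

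**Part 3, lower bound.** Fix $u_1\in(u,1)$ and put $I=[u_1\tau,(2-u_1)\tau]$. Let $\bar\delta$ be the factor in Lemma 4(a). Since $\Psi(\alpha,u_1)>b$, we have $N\bar\delta\to0$. Take $\kappa$ large enough that $\bar\delta<1/2$.

We apply duality to the conditioned target $\tilde G=G1_I/\mathbb E[G1_I]$, at accuracy $\tilde\varepsilon=1-e^{-\kappa}$. Pointwise, $(\tilde G-P)_+\ge\tilde G-P_+1_I+P_-$. So if $\deg P\le n$ and $\mathbb E(\tilde G-P)_+\le\tilde\varepsilon$, then
$$e^{-\kappa}+\mathbb EP_-\le\mathbb E[P_+1_I]\le\bar\delta\,(\mathbb EP+2\,\mathbb EP_-).$$
This forces $\mathbb EP\ge e^{-\kappa}/\bar\delta$. By Lemma 3, for all large $d$, every library has a user $v$ whose conditioned density $\tilde g_v$ has $\Phi_{\tilde\varepsilon}>e^{-\kappa}/(2\bar\delta)$.

For this user, (4) gives a balanced $\mu_1$ and a weight $\delta$ with $\delta\mu_1\le\mu$ and
$$1\ge\delta\mu_1(\tilde g_v)=1-e^{-\kappa}+\delta\Phi_{\tilde\varepsilon}.$$
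Hence $\delta<2\bar\delta$. For the original target and large $d$, the CLT and the Gaussian tail bound give
$$\delta\mu_1(g_v)\ge(1-e^{-\kappa})\,\mu\big(g_v1_I(t_v)\big)\ge1-4e^{-(1-u_1)^2\kappa}.$$

Apply Lemma 2 to $\mu=\delta\mu_1+(1-\delta)\mu_2$ with sufficiently small $\eta$. Let $E$ be the set of responses whose colour is not $1$. Then $\pi^*(E)\le5e^{-(1-u_1)^2\kappa}$ on every realization of that construction. On at least one of them, the decoder's output law has $\nu(E)\ge1-3N\bar\delta$. By data processing,
$$\mathrm{KL}(\nu\|\pi^*)\ge\nu(E)\log\frac1{\pi^*(E)}-\log2\ge(1-u_1)^2\kappa-o(\kappa).$$
Let $u_1\downarrow u$.

**Part 3, upper bound.** Use the library from part 1. First let $b>0$. Fix $\sqrt\alpha<u_1<u_2<u$, and put $I=[u_1\tau,u_2\tau]$ and $\tilde G=G1_I/\mathbb E[G1_I]$. On $I$, the function $\varphi(t-\tau)$ is largest at the right endpoint. It stays within a constant factor of that value on a subinterval of length $1/\tau$. Hence
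$$\tilde G\varphi=O(\tau),\qquad\mathbb E[G1_I]=e^{-(1-u_2)^2\kappa+o(\kappa)}.$$
By Lemma 4(b), $MP_0\ge2\tilde G$ for some $M=e^{\kappa\Psi(\alpha,u_2)+o(\kappa)}$, and $M\le N/2$ for large $\kappa$. For large $d$, Theorem 1 with $\varepsilon=0$ therefore samples the tailored policy conditioned on $t_v\in I$ at cost at most $N$. The KL divergence of this output from $\pi^*$ tends to $-\log\mathbb E[G1_I]$. Let $u_2\uparrow u$.

Now let $b=0$, so that $u=\sqrt\alpha$. Put $m=\lfloor n/2\rfloor$, $l=\lfloor\sqrt m\rfloor$ and
$$P=\frac1l\Big(\sum_{j=m-l+1}^mh_j\Big)^2.$$
Then $P\varphi$ is a probability density bounded by $l$. By the recurrence for the $h_j$, its mean is $\frac2l\sum_{j=m-l+2}^m\sqrt j=(2-o(1))\sqrt m$, and its second moment is at most $4(m+1)$.

By Lemma 1, one pass samples the policy proportional to $\pi_{\rm ref}P(t_v)$. As $d\to\infty$, its KL divergence from $\pi^*$ tends to
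$$\int P\varphi\,\log\frac{P\varphi}{\varphi(t-\tau)}\,dt\le\log(l\sqrt{2\pi})+\frac12\int(t-\tau)^2P\varphi\,dt\le(1-\sqrt\alpha)^2\kappa+o(\kappa).$$

**Part 4.** The reference alone gives the upper bound, by part 1 with $n=0$.

For the lower bound, we first prove a limit statement. Let $v$ and $x$ be independent, with densities $f$ and $f'$ bounded by $e^\ell$, where $1\le\ell=o(\sqrt d)$. By (5), for each fixed $j\ge1$,
$$|\mathbb E\,e_j(v\odot x)|\le\binom dj^{-1/2}\|\Pi_jf\|_2\,\|\Pi_jf'\|_2\le e^2\,\ell^j\binom dj^{-1/2}\to0.$$
By Parseval's identity, $\zeta_d^{\,i}$ is a combination of $e_0,\dots,e_i$ with bounded coefficients. So every moment of $t_v(x)$ converges to the corresponding normal moment. Thus $t_v(x)\to\zeta$ in law, along any sequence of such densities.

Now fix $M$ with $1\le M<L_0$, so that $\mathbb E(G-M)_+>\varepsilon$. If $L_0=1$, there is nothing to prove. Let $I$ be the half-line $\{G>M\}$, put $\delta=\Pr(\zeta\in I)$, and fix $\eta>0$. Given a library, let $D=\{\sum_kf_k>dK\}$, which has measure at most $1/d$. Call $v$ *bad for $k$* if
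$$\mu\big(f_k1_{D^c}1_I(t_v)\big)>\delta+\eta.$$

Suppose that at least a $1/(2K)$ fraction of users is bad for some $k$. Draw $v$ uniformly from these users, and draw $x$ with density proportional to $f_k1_{D^c}$. The two densities are bounded by $2K$ and $dK/\eta$, yet $\Pr(t_v(x)\in I)>\delta+\eta$. For large $d$, this contradicts the limit statement.

So some user $v$ is bad for no $k$. For this user, any $p=\sum_k\lambda_kf_k$ with $\lambda\ge0$ and $\sum_k\lambda_k\le M$ satisfies
$$\mu((g_v-p)_+)\ge\mu\big((g_v-p)1_{D^c}1_I(t_v)\big)\ge\mathbb E[G1_I]-o(1)-M(\delta+\eta).$$
The right side equals $\mathbb E(G-M)_+-M\eta-o(1)$, which exceeds $\varepsilon$ for small $\eta$ and large $d$. Hence $\mathrm{Cost}^+_\varepsilon(d,K)\ge M$ for all large $d$. $\blacksquare$
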